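# On the Huber-Strassen Test Without Compactness: Minimax for 2-Alternating $G_\delta$ Neighborhoods, Not for All $F_{\sigma\delta}$ Ones

Claude

*Autonomous unpublished manuscript*

**Summary.** The Huber-Strassen test is minimax between two weakly compact 2-alternating sets of probability measures on a Polish space. We show that it remains minimax, at all sample sizes and levels, if both sets are $G_\delta$ in the weak topology, or if one is closed and the other analytic. Least favorable pairs then exist in a limiting sense. In the next multiplicative Borel class the result fails: there are 2-alternating $F_{\sigma\delta}$ sets for which all Borel tests based on one observation are useless, while two observations discriminate without error. Within a certain Borel family of 2-alternating pairs, minimaxity of the test is a complete $\mathbf\Sigma^1_2$ property.

## 1. Introduction

In robust testing, each hypothetical distribution on a Polish space $Y$ is enlarged to a set $\mathbf Q$ of probability measures, which is usually described by its upper probability

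$$w(A)=\sup_{Q\in\mathbf Q}Q(A).$$

The theory of Huber and Strassen [7] rests on five conditions for Borel sets:

(a) $w(\emptyset)=0$, $w(Y)=1$;

(b) $w(A)\le w(B)$ if $A\subset B$;

(c) $w(A_n)\uparrow w(A)$ if $A_n\uparrow A$;

(d) $w(F_n)\downarrow w(F)$ if $F_n\downarrow F$ and the $F_n$ are closed;

(e) $w(A\cup B)+w(A\cap B)\le w(A)+w(B)$.

Every upper probability satisfies (a)–(c), while (d) expresses weak compactness. The *core* of $w$ is the set of probability measures $Q\le w$. We call a nonempty set $\mathbf Q$ a *2-alternating neighborhood* if it is the core of its upper probability and the latter satisfies (e). For two compact neighborhoods of this kind, Huber and Strassen construct a statistic $\pi$ and show that it is the likelihood ratio of a least favorable pair. Tests based on $\prod\pi(y_i)$ are therefore minimax at every sample size.

Compactness excludes even contamination on the real line. Extending work of Bednarski [1], Buja [3] removed this assumption for *pseudo-capacities*, in which (d) is replaced by continuity along decreasing sequences of Borel sets with nonempty limit. His device was to pass to a compact topology with the same Borel sets. He ended by asking whether results of Huber-Strassen type need topology at all, and he recorded a referee's doubts.

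Since $\pi$ can be defined without (d), the question has a precise form. Is the Huber-Strassen test minimax between any two 2-alternating neighborhoods, and if not, how much regularity does it need? We prove the following.

- The test is minimax if both neighborhoods are $G_\delta$ sets, or if one is closed and the other analytic (Theorem 1). This covers all 2-alternating capacities in Choquet's original sense, Prokhorov neighborhoods on any Polish metric space, and contamination by atomless distributions. An exact least favorable pair need not exist, so a change of topology cannot reduce the result to [7].
- There are two $F_{\sigma\delta}$ neighborhoods for which the test does no better than a coin toss, although a Borel test on two observations makes no errors (Theorem 2).
- In a suitable Borel family of pairs, those for which the test is minimax form a complete $\mathbf\Sigma^1_2$ set (Theorem 3). This rules out simple necessary and sufficient conditions.

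Earlier work on the underlying duality mostly concerns a single observation. The dominated case is due to Le Cam and Kraft [12]; see Klein and Köstenberger [10] for an extension under localizability assumptions. Larsson, Ramdas and Ruf [13] treat arbitrary hypotheses by means of finitely additive measures, and weakly compact convex ones without them. Lovász [14] proves a finitely additive intersection theorem for submodular set functions. Theorem 2 shows that a finitely additive least favorable pair does not control the risk for two observations. Neighborhoods given by perturbations of a fixed law are treated by Pydi and Jog [16], and are closely related to Kellerer's marginal duality [9].

That mutually singular convex families may admit no Borel separation goes back to Blackwell [2]. Under the continuum hypothesis, Mokobodzki separated analytic measure-convex families of this kind by universally measurable sets (see [17]). What is new in Theorem 2 is that a second observation restores Borel separation, so that the Huber-Strassen test itself loses its optimality. All our tests are Borel, and no extra axioms are used.

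## 2. The Test and a Reduction

Measures are finite and countably additive, and we write $Qf=\int f\,dQ$. If $w$ is monotone and satisfies (e) and $w(\emptyset)=0$, the Choquet integral

$$w[f]=\int_0^\infty w(f>s)\,ds$$

is monotone and sublinear on bounded Borel functions $f\ge0$ [4]. It satisfies $w[f+c]=w[f]+c\,w(Y)$ for constants $c\ge0$, and

$$w[f\vee g]+w[f\wedge g]\le w[f]+w[g].\tag{1}$$

Under (c) it is continuous along bounded increasing sequences. The first lemma adapts standard facts on polymatroids; compare [14].

**Lemma 1.** *Let $w$ satisfy* (a), (b), (e). *For a measure $\lambda$ put $w^\lambda(A)=\inf_B\{w(B)+\lambda(A\setminus B)\}$.*

(i) *$w^\lambda$ satisfies* (b)–(e). *A measure $\mu$ satisfies $\mu\le w^\lambda$ iff $\mu\le w$ and $\mu\le\lambda$.*

(ii) *For measures $\mu,\mu'\le w$ there is a measure $\nu\le w$ with $\mu\le\nu\le\mu+\mu'$ and $\nu(Y)\ge\mu'(Y)$.*

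(iii) *If $w$ belongs to a 2-alternating neighborhood $\mathbf Q$, then $w[f]=\sup_{Q\in\mathbf Q}Qf$.*

*Proof.* (i) Conditions (c) and (d) follow from $|w^\lambda(A)-w^\lambda(A')|\le\lambda(A\triangle A')$. Condition (e) follows from (e) for $w$ and

$$1_{(A\cup A')\setminus(B\cup B')}+1_{(A\cap A')\setminus(B\cap B')}\le1_{A\setminus B}+1_{A'\setminus B'}.$$

The rest is immediate.

For (ii) and (iii), let $u=w^\lambda$ and $\mu\le u$. The functional $q(f)=\inf\{u[g]-\mu g:g\ge f^+\}$ is sublinear on bounded Borel functions and vanishes for $f\le0$. Given $f_0$, the Hahn-Banach theorem yields a linear $\ell\le q$ with $\ell(f_0)=q(f_0)$. It is positive and $\ell(1_A)\le u(A)-\mu(A)\le\lambda(A)$. Hence $\ell$ is a measure with $\mu+\ell\le u$.

For (ii), take $\lambda=\mu+\mu'$ and $f_0=1$. Since $q(1)=u(Y)-\mu(Y)$ and $u(Y)\ge\mu'(Y)$, the measure $\nu=\mu+\ell$ will do.

For (iii), we may assume $f$ simple. Let $\lambda$ be a sum of members of $\mathbf Q$ which nearly attain $w$ on the level sets of $f$, so that $u[f]$ is close to $w[f]$. With $\mu=0$ and $f_0=f$ we get $\ell f=u[f]$. By (ii), $\ell$ lies below a member of $\mathbf Q$. □

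Now let $\mathbf Q_0,\mathbf Q_1$ be 2-alternating neighborhoods with upper probabilities $w_0,w_1$. For $t>0$ put

$$g_t(A)=t\,w_0(A)+w_1(A^c),\qquad r(t)=\inf_A g_t(A).$$

The function $r$ is concave and nondecreasing, with $0\le r(t)\le\min(t,1)$. The following construction is that of [7], Sect. 3. We repeat it to show that (d) is not used.

**Lemma 2.** *There is a Borel function $\pi:Y\to[0,\infty]$ with $g_t(\pi>t)=r(t)$ for all $t>0$.*

*Proof.* By (b) and (c), $g_t(\lim A_k)\le\liminf g_t(A_k)$ for monotone sequences. By (e), $g_t(A\cup B)\le g_t(A)+g_t(B)-r(t)$. Hence, if $g_t(B_k)\le r(t)+2^{-k}$, the set $A_t=\limsup B_k$ minimizes $g_t$.

For $s\le t$ we have $g_s(A\cup B)+g_t(A\cap B)\le g_s(A)+g_t(B)$. So a finite union of sets $A_{t_i}$ minimizes $g_s$ for $s=\min t_i$. Put $\pi(y)=\sup\{t\text{ rational}:y\in A_t\}$, with $\sup\emptyset=0$. Then $\{\pi>s\}$ is the increasing limit of minimizers of $g_{t_k}$ with $t_k\downarrow s$, and so it minimizes $g_s$. □

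Fix any such $\pi$. With $r'$ the right derivative, define probability measures $S_0,S_1$ on $[0,\infty]$ by

$$S_0(s,\infty]=r'(s),\qquad S_1[0,s]=r(s)-s\,r'(s)\qquad(s>0).$$

Then $S_0\{\infty\}=S_1\{0\}=0$, and $dS_1=s\,dS_0$ on $[0,\infty)$. The line $t\mapsto g_t(\pi>s)$ majorizes $r$ and touches it at $s$. Wherever $r$ is differentiable, we therefore have

$$w_0(\pi>s)=S_0(s,\infty],\qquad w_1(\pi\le s)=S_1[0,s].\tag{2}$$

Given $n$ and $0<\alpha<1$, let $\psi(s_1,\dots,s_n)$ equal $1$, $\kappa$ or $0$ according as $\prod s_i$ is greater than, equal to or less than $C$. Here $0\cdot\infty=0$, and $C<\infty$ and $\kappa\in[0,1]$ are chosen so that $S_0^n\psi=\alpha$. Put $\beta=S_1^n\psi$. The *Huber-Strassen test* is $\psi(\pi(y_1),\dots,\pi(y_n))$.

By (2), $\pi$ is stochastically smaller than $S_0$ under $\mathbf Q_0$ and larger than $S_1$ under $\mathbf Q_1$. Since $\psi$ is monotone, the test has level $\alpha$ and power at least $\beta$ for independent observations with laws in $\mathbf Q_0$ and $\mathbf Q_1$, respectively. The issue is whether another test can guarantee more.

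**Theorem 1.** *Let $\mathbf Q_0,\mathbf Q_1$ be 2-alternating neighborhoods on a Polish space $Y$. Assume that, in the weak topology,*

- *both are $G_\delta$ sets, or*
- *one is closed and the other analytic.*

*For each neighborhood separately, the weak topology may be taken with respect to any Polish topology on $Y$ which has the given Borel sets.*

*Then there are pairs $(Q_0^k,Q_1^k)\in\mathbf Q_0\times\mathbf Q_1$ such that, for all $n$ and $0<\alpha<1$, the power of the best level $\alpha$ test of $(Q_0^k)^n$ against $(Q_1^k)^n$ tends to $\beta$ as $k\to\infty$. Consequently the Huber-Strassen test maximizes the minimal power among level $\alpha$ tests, both for i.i.d. and for merely independent observations.*

The Bayes risk of a pair is

$$b_t(Q_0,Q_1)=\inf_\phi\{t\,Q_0\phi+Q_1(1-\phi)\}=(tQ_0\wedge Q_1)(Y),$$

where $\phi$ runs over tests. On $\mathbf Q_0\times\mathbf Q_1$ it is at most $r(t)$. In Sect. 3 we prove, under the assumptions of Theorem 1, that

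$$\sup_{\mathbf Q_0\times\mathbf Q_1}b_t=r(t)\qquad\text{for every }t>0.\tag{3}$$

*Proof of Theorem 1, given* (3). Enumerate the positive rationals. For each of the first $k$, choose a pair which attains (3) within $1/k$, and let $\lambda$ be the sum of all these measures. By Lemma 1, $w_0^\lambda$ and $w_1^\lambda$ satisfy (a)–(e), and their cores contain the chosen pairs. By [7], Theorem 4.1, one pair $(Q_0^k,Q_1^k)$ maximizes $b_t$ over these cores for all $t$ at once. Thus $b_t(Q_0^k,Q_1^k)\to r(t)$ for rational $t$, and by monotonicity for all $t$.

Let $L_k$ be the density of the $Q_0^k$-continuous part of $Q_1^k$. The concave function $b_t(Q_0^k,Q_1^k)=Q_0^k\min(t,L_k)$ has right derivative $Q_0^k(L_k>t)$. These derivatives converge to $r'(t)$ wherever $r$ is differentiable. So the law of $L_k$ under $Q_0^k$ tends weakly to $S_0$.

If $\beta_k$ is the best power at level $\alpha$ for the $k$-th pair, then

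$$C\alpha+1-\beta_k\ \ge\ \int\min\Big(C,\prod L_k(y_i)\Big)\,d(Q_0^k)^n\ \longrightarrow\ \int\min\Big(C,\prod s_i\Big)\,dS_0^n=C\alpha+1-\beta.$$

The Huber-Strassen test shows that $\beta_k\ge\beta$. Hence $\beta_k\to\beta$. □

## 3. The Main Argument

We first prove a duality in which one side is compact. We then refine the topology, so that this duality can be applied to either neighborhood against the closure of the other. Baire's theorem finally combines the two results.

We use Choquet's capacitability theorem ([8], Theorem 30.13) in the following form. Let $\gamma$ be a finite, nonnegative, monotone function on all subsets of a Polish space. Assume that it is continuous along increasing sequences, and that $\gamma(F)=\inf\{\gamma(G):G\supset F\text{ open}\}$ for compact $F$. Then its value on an analytic set is the supremum of its values on compact subsets.

The passage to convex combinations in the next lemma is familiar from the theorems of Mazur and Komlós [11]. Condition (e) takes the place of a dominating measure.

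**Lemma 3.** *Let $v$ satisfy* (a), (b), (c), (e). *Let $f_m\ge0$ be uniformly bounded Borel functions, and let $\varepsilon>0$. There are $g_m$ in the convex hull $\mathcal C_m$ of $\{f_l:l\ge m\}$ such that*

$$v[\limsup g_m]\le\liminf v[f_m]+\varepsilon.$$

*Proof.* We may assume $f_m\le1$. Put $p=1+\varepsilon$ and $\|f\|=v[f^p]^{1/p}$. Minkowski's inequality holds, since $v[\cdot]$ is monotone and sublinear. The numbers $\rho_m=\inf_{\mathcal C_m}\|g\|$ increase to a limit $\rho$ with $\rho^p\le\liminf v[f_m]$. Choose $g_m\in\mathcal C_m$ with $\|g_m\|\to\rho$.

For $l\ge m$, put $x=\|g_m\vee g_l\|$ and $y=\|g_m\wedge g_l\|$. By Minkowski's inequality and (1),

$$x+y\ge\|g_m+g_l\|\ge2\rho_m,\qquad x^p+y^p\le\|g_m\|^p+\|g_l\|^p.$$

Strict convexity of the $p$-th power forces $x\to\rho$ as $m\to\infty$, uniformly in $l\ge m$. Passing to a subsequence, we get

$$v[g_l^p\vee g_{l+1}^p]\le v[g_l^p]+2^{-l}\qquad\text{for all }l.$$

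Apply (1) to $g_m^p\vee\dots\vee g_l^p$ and $g_l^p\vee g_{l+1}^p$, whose minimum is at least $g_l^p$. This shows that adjoining $g_{l+1}^p$ to the first maximum raises its integral by at most $2^{-l}$. By (c),

$$v\big[\sup_{l\ge m}g_l^p\big]\le v[g_m^p]+2^{1-m},$$

so $v[\limsup g_m^p]\le\rho^p$. It remains to note that $g\le g^p+\varepsilon$ for $0\le g\le1$. □

The next proof follows the capacitability pattern of Kellerer [9] and of Preiss [15], who separates a single measure from a convexly analytic set.

**Proposition 1.** *Let $K$ be a compact metric space, and $\mathbf C$ a weakly compact 2-alternating neighborhood on $K$ with upper probability $v$. Let $\mathbf P$ be a nonempty analytic set of probability measures on $K$ which is closed under arbitrary mixtures. For continuous $h,h'\ge0$ and numbers $a,a'>0$,*

$$\inf_\phi\Big\{\sup_{P\in\mathbf P}P(h+a\phi)+v[h'+a'(1-\phi)]\Big\}=\sup_{P\in\mathbf P,\ Q\in\mathbf C}\big\{Ph+Qh'+(aP\wedge a'Q)(K)\big\},$$

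*where $\phi$ runs over Borel tests.*

*Proof.* The inequality $\ge$ is clear. For any nonempty set $\mathbf S$ of probability measures, let $\gamma(\mathbf S)$ be the left side with $\mathbf S$ in place of $\mathbf P$. Put $\gamma(\emptyset)=0$.

Suppose $\mathbf S_m\uparrow\mathbf S\ne\emptyset$. Choose tests $\phi_m$ which attain $\gamma(\mathbf S_m)$ within $1/m$. Along a subsequence the two summands converge, say to $\xi$ and $\xi'$. Apply Lemma 3 to $h'+a'(1-\phi_m)$. It gives convex combinations $\psi_m$ of the $\phi_l$, $l\ge m$, such that $\phi=\liminf\psi_m$ satisfies

$$v[h'+a'(1-\phi)]\le\xi'+\varepsilon.$$

By Fatou's lemma, $P(h+a\phi)\le\xi$ for all $P\in\mathbf S$. Hence $\gamma(\mathbf S)=\lim\gamma(\mathbf S_m)$.

Now let $\mathbf S$ be compact and nonempty. Its mixtures form a compact convex set $\mathbf S'$. Restrict the infimum to continuous tests, and apply Lemma 1(iii) and Fan's minimax theorem [5] on $\mathbf S'\times\mathbf C$. Continuous tests are dense in $L^1(P+Q)$ among all tests, so the restricted infimum equals

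$$\max_{P\in\mathbf S',\ Q\in\mathbf C}\{Ph+Qh'+(aP\wedge a'Q)(K)\}.$$

This is at most $\gamma(\mathbf S)$. The two infima therefore agree, and both equal the maximum. Since continuous tests suffice, $\gamma(\mathbf S)$ is the infimum of $\gamma$ over open sets containing $\mathbf S$.

By Choquet's theorem, $\gamma(\mathbf P)$ is the supremum of $\gamma(\mathbf S)$ over compact $\mathbf S\subset\mathbf P$. For these sets $\mathbf S'\subset\mathbf P$, which completes the proof. □

*Proof of* (3). Fix $t$. For bounded Borel $h_0,h_1\ge0$ on $Y$ put

$$R(h_0,h_1)=\inf_\phi\{w_0[h_0+t\phi]+w_1[h_1+1-\phi]\}.$$

Tests with finitely many values suffice in this infimum. We have $R(0,0)\ge r(t)$, because $w_0[t\phi]+w_1[1-\phi]=\int_0^1g_t(\phi>s)\,ds$.

*Step 1: a finer topology.* Any countable family of Borel sets can be made clopen in a finer zero-dimensional Polish topology with the same Borel sets. An increasing sequence of such topologies generates another one ([8], 13.1–13.5).

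Start with such a topology refining those in the statement of the theorem, and with a countable algebra $\mathcal A_1$ of clopen sets which is a base. Given $\mathcal A_i$, consider the countably many pairs $h_0,h_1\ge0$ of rational-valued $\mathcal A_i$-simple functions. For each pair choose a simple test which attains $R(h_0,h_1)$ within $1/i$. Refine the topology to make these tests continuous. Let $\mathcal A_{i+1}\supset\mathcal A_i$ be a countable algebra of clopen sets which is a base and contains their level sets.

The union $\mathcal A$ is a base of a Polish topology. Write $\mathcal H$ for the nonnegative rational-valued $\mathcal A$-simple functions. By construction, for $h_0,h_1\in\mathcal H$ the infimum $R(h_0,h_1)$ is approached by $\mathcal A$-simple tests. The assumptions of Theorem 1 persist under the refinement.

*Step 2: the closures.* Embed $Y$ in the Stone space $K$ of $\mathcal A$, and identify $\mathcal A$ with the clopen algebra of $K$. The probability measures on $Y$ form a Polish, hence $G_\delta$, subspace of those on $K$. Let $\overline{\mathbf Q}_j$ be the closure of $\mathbf Q_j$ in the latter space, and $\bar w_j$ its upper probability. By Lemma 1(iii) and the separation theorem,

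$$\overline{\mathbf Q}_j=\{Q:Q(A)\le w_j(A)\text{ for all }A\in\mathcal A\}.$$

Compactness gives $\bar w_j(F)=\inf\{w_j(A):F\subset A\in\mathcal A\}$ for closed $F\subset K$. So $\bar w_j$ satisfies (e) on closed sets, and by inner regularity of measures on all Borel sets. Thus $\overline{\mathbf Q}_j$ is a compact 2-alternating neighborhood.

*Step 3: comparison.* For $h_0,h_1\in\mathcal H$, put $G(Q_0,Q_1)=Q_0h_0+Q_1h_1+b_t(Q_0,Q_1)$. Then

$$\sup_{\overline{\mathbf Q}_0\times\overline{\mathbf Q}_1}G\ \le\ R(h_0,h_1)\ \le\ \sup_{\mathbf Q_0\times\overline{\mathbf Q}_1}G.\tag{4}$$

The first inequality holds because $\mathcal A$-simple tests approach $R(h_0,h_1)$. The second is Proposition 1 with $\mathbf P=\mathbf Q_0$ and $\mathbf C=\overline{\mathbf Q}_1$, combined with Lemma 1(iii) and $w_1\le\bar w_1$. Note that every core is closed under mixtures. By symmetry, (4) also holds with $\overline{\mathbf Q}_0\times\mathbf Q_1$ on the right.

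*Step 4: one closed neighborhood.* Suppose $\mathbf Q_1$ is closed; the other case is symmetric. By (4) with $h_0=h_1=0$, there are $Q_0\in\mathbf Q_0$ and $Q_1\in\overline{\mathbf Q}_1$ such that $\mu=tQ_0\wedge Q_1$ has mass greater than $r(t)-\varepsilon$.

The measure $\mu$ is concentrated on $Y$. Lemma 1(ii), applied to $\bar w_1$ with any $\mu'\in\mathbf Q_1$, gives $Q_1'\in\overline{\mathbf Q}_1$ with $\mu\le Q_1'\le\mu+\mu'$. As $Q_1'$ is concentrated on $Y$, it belongs to $\mathbf Q_1$. Finally, $b_t(Q_0,Q_1')\ge\mu(Y)$, which proves (3).

*Step 5: two $G_\delta$ neighborhoods.* The function $b_t$ is concave and upper semicontinuous, being an infimum over continuous tests. Hence

$$Z=\{(Q_0,Q_1,u)\in\overline{\mathbf Q}_0\times\overline{\mathbf Q}_1\times[0,1]:u\le b_t(Q_0,Q_1)\}$$

is compact and convex. Let $Z_j$ be the convex $G_\delta$ subset on which $Q_j\in\mathbf Q_j$.

We claim that $Z_0$ is dense. Otherwise some functional $Q_0h_0+Q_1h_1+cu$, with continuous $h_0,h_1$, has a larger supremum on $Z$ than on $Z_0$. Both sets are stable under replacing $u$ by $0$, so we may assume $c\ge0$. After a small perturbation, a rescaling and the addition of constants, we may assume $c=1$ and $h_0,h_1\in\mathcal H$. This contradicts (4).

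Likewise $Z_1$ is dense. By Baire's theorem $Z_0\cap Z_1$ is dense, and so

$$\sup_{\mathbf Q_0\times\mathbf Q_1}b_t=\max_Zu\ge R(0,0)\ge r(t).\qquad□$$

## 4. The Application to Non-Compact Neighborhoods

In place of (d), consider Choquet's condition of right continuity:

(d\*) $w(F)=\inf\{w(G):G\supset F\text{ open}\}$ for compact $F$.

It holds both for the capacities of [7] and for the pseudo-capacities of [3].

**Proposition 2.** *If $w$ satisfies* (a), (b), (c), (d\*), (e), *then its core is a closed 2-alternating neighborhood with upper probability $w$.*

*Proof.* A weak limit of members of the core is bounded by $w$ on open sets. By (d\*) it is so on compact sets, and hence on all Borel sets.

The restriction of $w$ to a compact set $F$ satisfies (d). By [7], Sect. 2, some measure $\mu\le w$ on $F$ has mass $w(F)$. Extend $w$ to all sets by taking the infimum over Borel supersets. Choquet's theorem then gives $w(A)=\sup_{\mu\le w}\mu(A)$ for Borel $A$.

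By repeated use of Lemma 1(ii), every $\mu\le w$ begins an increasing sequence of measures below $w$ whose masses tend to $1$. The limit belongs to the core. □

Theorem 1 thus applies to any such set function, tested against any analytic 2-alternating neighborhood. An example on an arbitrary Polish metric space is the Prokhorov neighborhood, with

$$w(A)=\min\{1,P(A^\delta)+\varepsilon\}\quad(A\ne\emptyset),\qquad A^\delta=\{z:d(z,y)\le\delta\text{ for some }y\in A\}.$$

The set $A^\delta$ is analytic, hence $P$-measurable. Condition (e) follows from $(A\cup B)^\delta=A^\delta\cup B^\delta$, the inclusion $(A\cap B)^\delta\subset A^\delta\cap B^\delta$, and the concavity of $\min(1,x+\varepsilon)$. For (d\*), note that the $\delta$-enlargements of the open $1/i$-neighborhoods of a compact set $F$ decrease to $F^\delta$.

The $G_\delta$ case covers neighborhoods which are closed for no choice of topology. For uncountable $Y$ and $0<\varepsilon\le1$, consider

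$$\mathbf Q=\{(1-\varepsilon)P+\varepsilon H:H\text{ an atomless probability measure}\}.$$

This is the core of $w(A)=(1-\varepsilon)P(A)+\varepsilon\,1\{A\text{ uncountable}\}$, which is its upper probability and satisfies (e). It is a $G_\delta$ set, since $H\mapsto(H\otimes H)(\text{diagonal})$ is upper semicontinuous. In every Polish topology on $Y$, atomless measures accumulate at some point mass.

The limit in Theorem 1 cannot be replaced by a single pair, even for closed neighborhoods. On $Y=\{(x,x'):0<x<x'<1\}$, let $\mathbf Q_0$ and $\mathbf Q_1$ consist of the laws whose first, respectively second, marginal is uniform. Their upper probabilities are the Lebesgue measures of the two projections, and they satisfy the assumptions of Proposition 2. The segment $x'=x+\varepsilon$ carries a measure of mass $1-\varepsilon$ below both, so $r(1)=1$. A least favorable pair would therefore have $Q_0=Q_1$. This is impossible, because $x$ has a smaller mean than $x'$. In particular, no change of topology brings this pair under [7].

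## 5. The Counterexample

Call the set of all probability measures vanishing on a given family of Borel sets a *null-set model*, provided it is nonempty. It is closed under conditioning, so its upper probability takes only the values $0$ and $1$. Since the null sets form an ideal, it is a 2-alternating neighborhood.

For two null-set models there is a dichotomy.

- If some Borel set has $w_0(A)=w_1(A^c)=0$, then $r=0$ and $\beta=1$. The Huber-Strassen test is minimax.
- Otherwise $r(t)=\min(t,1)$ and $S_0=S_1=\delta_1$. Then $w_0(\pi>1)=0$, so some member of $\mathbf Q_1$ is concentrated on $\{\pi\le1\}$. The Huber-Strassen test has minimal power $\alpha$ for every $n$.

Let $X$ be the Polish space of strictly increasing sequences $x=(x_0,x_1,\dots)$ in $\mathbb N=\{0,1,\dots\}$, identified with infinite subsets of $\mathbb N$. Call $[x_k,x_{k+1})$ the $k$-th *gap* of $x$. A set $D\subset\mathbb N$ *stops at $k$* if it meets the $k$-th gap and misses the next one. For $j=0,1$ define

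$$N_j(D)=\{x:D\text{ stops at infinitely many }k\equiv j\ (\mathrm{mod}\ 2)\},$$

$$\mathbf Q_j=\{Q:Q(N_j(D))=0\text{ for all }D\subset\mathbb N\}.$$

**Theorem 2.** *The sets $\mathbf Q_0,\mathbf Q_1$ are 2-alternating neighborhoods of type $F_{\sigma\delta}$, and:*

(i) *every Borel test $\phi$ on $X$ satisfies $\inf_{\mathbf Q_1}Q\phi\le\sup_{\mathbf Q_0}Q\phi$;*

(ii) *there is a Borel set $T\subset X^2$ with $(Q\otimes Q')(T)=j$ for all $Q,Q'\in\mathbf Q_j$ and $j=0,1$.*

*Hence the Huber-Strassen test is not minimax for any $n\ge2$ and $0<\alpha<1$.*

*Proof.* We first show that, for every infinite $M\subset\mathbb N$, each $\mathbf Q_j$ has a member concentrated on the subsets of $M$. If $j=1$, set aside $x_0=\min M$. Cut the remaining elements into successive blocks, one of length $2^k+1$ for each $k\equiv j$. Choose $(x_k,x_{k+1})$ uniformly among the $2^k$ pairs of adjacent elements in its block, independently for different $k$.

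These pairs determine $2^k$ intervals, and all intervals after the chosen one lie in the next gap of $x$. So if $D$ stops at $k$, the chosen interval is the last one in the block to meet $D$. Therefore

$$Q(D\text{ stops at }k)\le2^{-k}\qquad\text{for all }D\text{ and all }k\equiv j.\tag{5}$$

By the Borel-Cantelli lemma, $Q\in\mathbf Q_j$. In particular, both sets are null-set models.

The Galvin-Prikry theorem [6] states that, for any finite Borel partition of $X$, all infinite subsets of some infinite $M$ lie in one piece. So a Borel test varies by at most $\varepsilon$ on the infinite subsets of some $M$. These subsets carry a member of each neighborhood, which proves (i).

For $y\in X$ put $y^*=\{y_0,y_2,y_4,\dots\}$. We claim that

$$x\notin N_0(y^*)\cup N_1(y^*)\quad\Longrightarrow\quad x_i>y_i\text{ for all large }i.\tag{6}$$

Indeed, $y^*$ meets infinitely many gaps of $x$. If it stops only finitely often, it meets all gaps from some index $m$ on. Then $x_i>y_{2(i-m-1)}\ge y_i$ for $i\ge2m+2$.

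Now consider the Borel sets

$$T_j=\{(x,y):x\in N_j(y^*)\text{ or }y\in N_j(x^*)\}.$$

Two sequences cannot each eventually exceed the other, so (6) gives $T_0\cup T_1=X^2$. By Fubini's theorem, $(Q\otimes Q')(T_j)=0$ for $Q,Q'\in\mathbf Q_j$. Thus $T=T_0$ satisfies (ii). The last assertion of the theorem follows from (i), (ii) and the dichotomy.

It remains to determine the Borel class. Let $U_m(D)$ be the open set of $x$ for which $D$ stops at some $k\ge m$ with $k\equiv j$. The sets $\{Q:\sup_DQ(U_m(D))\le\varepsilon\}$ are closed, so it is enough to prove

$$\mathbf Q_j=\Big\{Q:\lim_m\sup_DQ(U_m(D))=0\Big\}.$$

The inclusion $\supset$ is clear. Suppose that the limit exceeds $\varepsilon>0$. Choose recursively $m_1<m_2<\cdots$ and sets $D_i$ such that, with probability greater than $\varepsilon$, $D_i$ stops at some $k\ge m_i$ with $k\equiv j$ and $x_{k+2}\le m_{i+1}$. Since $x_k\ge k$, this event involves only $D_i\cap[m_i,m_{i+1})$. If $D$ is the union of these pieces, then $Q(N_j(D))\ge\varepsilon$, so $Q\notin\mathbf Q_j$. □

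The measures satisfying (5) form a weakly closed convex subset of $\mathbf Q_j$, since the events in (5) are clopen. These two subsets also have properties (i) and (ii). So the duality behind Theorem 1 does not extend to closed convex hypotheses in general.

## 6. The Complexity of the General Case

Write $\mathcal N=\mathbb N^{\mathbb N}$. A subset of $\mathcal N$ is $\mathbf\Sigma^1_2$ if it is a projection of a coanalytic set. It is *complete* if, in addition, every $\mathbf\Sigma^1_2$ set is a preimage of it under a Borel map.

**Theorem 3.** *There are 2-alternating neighborhoods $\mathbf Q_0^c,\mathbf Q_1^c$ on $\mathcal N\times X$, indexed by $c\in\mathcal N$, such that:*

- *the sets $\{(c,Q):Q\in\mathbf Q_j^c\}$ are Borel;*
- *the set of $c$ for which the Huber-Strassen test is minimax for all $n$ and $\alpha$ is a complete $\mathbf\Sigma^1_2$ set.*

We use Theorem 1.6 of Todorčević and Vidnyánszky [18], and we follow their use of non-dominating sets for the shift graph. Suppose $\Phi$ assigns a set $\Phi(B)\subset\mathcal N$ to each $G_\delta$ set $B\subset X$, subject to two conditions.

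1. For Polish $S$ and $G_\delta$ sets $B\subset S\times X$, the set $\{(s,e):e\in\Phi(B_s)\}$ is coanalytic.
2. For every analytic $A\subset\mathcal N$ there are a $G_\delta$ set $B\subset\mathcal N\times X$ and an analytic $W\subset\mathcal N^2$ such that $W_s\subset\Phi(B_s)$ and $s\in A\iff W_s\ne\emptyset\iff\Phi(B_s)\ne\emptyset$.

Their theorem then provides a $G_\delta$ set $B\subset\mathcal N^2\times X$ for which every $\mathbf\Sigma^1_2$ set is a Borel preimage of

$$\{c:\text{ some Borel map }e(\cdot)\text{ has }e(s)\in\Phi(B_{c,s})\text{ for all }s\}.\tag{7}$$

*Proof of Theorem 3.* Let $\mathbf Q_0,\mathbf Q_1$ be as in Sect. 5, and fix a compact set $F\subset X$ which carries a member of each. Use the standard coding of Borel sets ([18], Fact 2.1). Let $\Phi(B)$ be the set of codes of Borel sets $E\subset X$ such that $Q(E)=j$ whenever $Q\in\mathbf Q_j$ and $Q(B\cup F)=1$, for $j=0,1$. Condition 1 holds because the measures at which the section of an analytic set has positive measure form, jointly with the parameter, an analytic set ([8], Theorem 29.26).

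For condition 2, write $A$ as the projection of a closed set $H\subset\mathcal N\times X$. We may arrange that $y_i\ge x_i$ for all $i$ whenever $(s,y)\in H$ and $x\in F$. Put

$$B=\{(s,x):\text{ there is no }y\in H_s\text{ with }y_i<x_i\text{ for all large }i\}.$$

For fixed $m$, the sequences $y$ with $y_i<x_i$ for all $i\ge m$ form a compact set, and the pairs $(s,x)$ admitting such a $y\in H_s$ form a closed set. Hence $B$ is $G_\delta$.

If $s\notin A$, then $B_s=X$, and $\Phi(B_s)=\emptyset$ by Theorem 2(i). If $y\in H_s$, then (6) gives $B_s\cup F\subset N_0(y^*)\cup N_1(y^*)$. So a code of $N_0(y^*)$ lies in $\Phi(B_s)$. This code can be chosen as a Borel function of $y$, and we let $W_s$ be the image of $H_s$.

Now take the set $B$ which occurs in (7). For a probability measure $Q$ on $\mathcal N\times X$, let $Q_s$ be the conditional law of $x$ given $s$. It can be chosen jointly Borel in $(Q,s)$, as the limit of the conditional laws given initial segments of $s$. Define $\mathbf Q_j^c$ by requiring

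$$Q_s\in\mathbf Q_j\quad\text{and}\quad Q_s(B_{c,s}\cup F)=1\qquad\text{for almost all }s.$$

This is a Borel condition on $(c,Q)$. By the Jankov-von Neumann selection theorem, its first part says that $Q$ vanishes on $\{(s,x):x\in N_j(D(s))\}$ for every Borel map $D(\cdot)$. Hence the $\mathbf Q_j^c$ are null-set models.

Their $X$-marginals lie in $\mathbf Q_j$, so two observations always discriminate without error. By the dichotomy of Sect. 5, the Huber-Strassen test is minimax for all $n$ and $\alpha$ exactly when some Borel set $E\subset\mathcal N\times X$ has $Q(E)=j$ for all $Q\in\mathbf Q_j^c$ and $j=0,1$. This is a $\mathbf\Sigma^1_2$ condition on $c$.

It holds for $E$ exactly when each section $E_s$ has a code in $\Phi(B_{c,s})$. To see this, use the measures $\delta_s\otimes Q$ in one direction, and integrate over $s$ in the other. Borel subsets of $\mathcal N\times X$ correspond to Borel choices of codes for their sections. So the set in question is (7). □

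A complete $\mathbf\Sigma^1_2$ set does not have a $\mathbf\Sigma^1_2$ complement. Hence failure of minimaxity cannot be characterized by the existence of a Borel map carrying one of countably many fixed Borel counterexamples into the given pair, since that would be a $\mathbf\Sigma^1_2$ condition.

Both positions recorded in [3] thus find some support. Compactness, and even closedness, can be dropped from the minimax theorem, but conditions (a), (b), (c) and (e) alone do not imply it. We have not decided whether the test is minimax for a $G_\delta$ neighborhood against an arbitrary Borel one. Nor do we know whether, for Borel neighborhoods, the test can be minimax for two observations and fail for three.
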